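\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Np}[1]{N^{\rm prox}_{#1}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\title{The attracting fixed points of Thao's relaxation\\ of the Douglas--Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thao's operator $T_\lambda$ interpolates between the backward-backward and the Douglas--Rachford algorithms, and was designed to be stable on inconsistent problems. We ask which of its fixed points are stable when the problem is also nonconvex. For two weakly convex functions, both possibly nonsmooth, we find the exact range of parameters in which the iteration is guaranteed to behave like a descent method. In this range, for semialgebraic data, bounded orbits converge, and a fixed point is stable if and only if it comes from a local minimizer of a coupled objective. Neither metric subregularity nor transversality is assumed. For two semialgebraic sets of reach $R$, it follows that a critical pair with gap $d<R(1-\lambda)^2/(1+\lambda^2)$ gives an attracting fixed point exactly when it is a local best approximation pair. Two circles in $\R^3$ show that the constant is sharp for every $\lambda\in(0,1)$.
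\end{abstract}

\section{Introduction}

Local convergence proofs for nonconvex splitting methods often weigh two constants against each other. One measures how far the operator is from being averaged, and the other is a constant of metric subregularity, which has to be large enough to compensate \cite{LTT}. For intersecting prox-regular sets, the first constant can be made as small as desired by shrinking the neighborhood. For disjoint sets it cannot, because the projectors are evaluated at a positive distance from the sets, where they may be expansive. The comparison then says nothing about a solution at which the gap is flat or nearly flat.

This paper studies the operator
\begin{equation}\label{T}
T_\lambda:=P_1\big((1+\lambda)P_2-\lambda\Id\big)-\lambda(P_2-\Id),\qquad 0<\lambda<1,
\end{equation}
where $P_1,P_2$ are prox mappings or projectors. Thao \cite{Thao} introduced it as a remedy for the instability of the Douglas--Rachford algorithm (DR, $\lambda=1$) on inconsistent problems. He gave a convergence criterion of the above kind, verified it for sets that meet transversally, and computed the fixed points for disjoint convex sets. We ask how much nonconvexity the remedy tolerates, and which fixed points attract the iterates.

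Let $P_i=\prox_{f_i}$, where $f_i+\frac{\kappa_i}2\norm{\cdot}^2$ is convex and $\kappa_i<1$. Stepsizes are absorbed in the $f_i$. The fixed points of $T_\lambda$ correspond to the critical points of
\begin{equation}\label{F}
F(a,b):=(1-\lambda)\big(f_1(a)+f_2(b)\big)+\tfrac12\norm{a-b}^2 .
\end{equation}
The answer to our question is the condition
\begin{equation}\label{C}
\max\{\theta_1,\theta_2\}<\tfrac12\quad\text{and}\quad\theta_1+\theta_2<1-\lambda,
\qquad\text{where }\ \theta_i:=\frac{\lambda\kappa_i}{1-(1-\lambda)\kappa_i}.
\end{equation}
For $\kappa_1=\kappa_2=\kappa$ it reads $\kappa<(1-\lambda)/(1+\lambda^2)$. Under \eqref{C}, for semialgebraic functions, all bounded orbits converge and the stable fixed points are exactly those given by local minimizers of $F$. Whenever \eqref{C} fails, there is an example in which a global minimizer does not attract.

The closest earlier results are as follows. Dao and Phan \cite{DP18} treat a family containing $T_\lambda$. They prove convergence for disjoint convex sets whose gap is attained, and local linear convergence for intersecting nonconvex sets under regularity assumptions. F\"alt and Giselsson \cite{FG} obtain rates on intersecting manifolds, and \cite{TSV} applies $T_\lambda$ to phase retrieval. For the related RAAR algorithm, inconsistent nonconvex problems are analyzed in \cite{Luke08}, with one convex set, and in \cite{LM}, by the comparison of constants described above. The descent theory of nonconvex DR \cite{LP,TP} requires one smooth function. The results of \cite{GHY,DP19} allow two nonsmooth functions but require $\kappa_1+\kappa_2\le0$; see \cite{ADT} for extensions based on semimonotonicity. For alternating minimization, which is the case $\lambda=0$, descent is immediate, and a convergence theory for its proximal version is given in \cite{ABRS}. We know of no earlier convergence theorem for $T_\lambda$, $\lambda>0$, that covers general pairs of nonsmooth weakly convex functions without a subregularity assumption.

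Several of our tools are borrowed. Lemma~\ref{l:mult} is a finite-horizon inequality of Zames--Falb type \cite{ZF}; the use of such inequalities in optimization goes back to \cite{LRP}. The finite length argument is that of \L ojasiewicz, in the discrete form of \cite{AB}. The equivalence of stability and local minimality is modelled on the theorem of Absil and Kurdyka \cite{AK} for analytic gradient flows.

Section~\ref{s:pre} fixes notation and proves an inequality for moving averages of subgradients. Section~\ref{s:fun} contains the energy estimate (Proposition~\ref{p:energy}), global convergence (Theorem~\ref{t:global}) and the characterization of attractors (Theorem~\ref{t:attr}). Section~\ref{s:feas} transfers the characterization to prox-regular sets (Theorem~\ref{t:sets}). Section~\ref{s:ex} shows that the conditions are sharp.

\section{Notation and preliminary results}\label{s:pre}

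Throughout, $\E$ is a finite dimensional Euclidean space, $\Ball_\delta(x)$ is an open ball, and $\lambda\in(0,1)$. For a closed set $A$, $P_A$ is the projector and $\Np{A}$ is the proximal normal cone. The letter $K$ denotes positive constants that may change from line to line.

A proper lower semicontinuous function $f:\E\to\R\cup\{+\infty\}$ is \emph{$\kappa$-weakly convex} if $h:=f+\frac\kappa2\norm{\cdot}^2$ is convex. Negative $\kappa$ is allowed. Its limiting subdifferential is $\partial f=\partial h-\kappa\Id$. If $\kappa<1$, then
\[
\prox_f(y):=\operatorname*{argmin}_a\big\{f(a)+\tfrac12\norm{a-y}^2\big\}=\nabla\big(f+\tfrac12\norm{\cdot}^2\big)^*(y)
\]
is single-valued and Lipschitz with constant $1/(1-\kappa)$. Moreover, $a=\prox_f(y)$ if and only if $y-a\in\partial f(a)$, and both the minimal value and $f(\prox_f(y))$ are continuous in $y$. See \cite{RW} for these facts.

\begin{definition}[stable and attracting fixed points]
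A fixed point $\bar x$ is \emph{stable} if, for every neighborhood $U$ of $\bar x$, all orbits starting sufficiently near $\bar x$ remain in $U$. It is \emph{attracting} if it is stable and all orbits starting sufficiently near $\bar x$ converge. Their limits may differ from $\bar x$.
\end{definition}

We use the following form of the \L ojasiewicz inequality \cite[Theorem 14]{BDLS}; see also \cite{ABRS}. If $F$ is proper, lower semicontinuous and semialgebraic, and $F(\bar z)$ is finite, then there are $\vartheta\in[\frac12,1)$ and $K,\varepsilon>0$ such that
\begin{equation}\label{KL}
|F(z)-F(\bar z)|^{\vartheta}\le K\norm{\zeta}
\quad\text{whenever }\ \zeta\in\partial F(z),\ \ \norm{z-\bar z}+|F(z)-F(\bar z)|<\varepsilon .
\end{equation}

\begin{lemma}\label{l:length}
Let $n\le\infty$ and $\vartheta\in[\frac12,1)$. Suppose that $r_m\ge0$ and $S_m:=\sum_{k=m}^nr_k^2\le K_0r_m^{1/\vartheta}$ for every integer $m$ with $0\le m\le n$. Then $\sum_{m=0}^nr_m\le\frac{K_0}{1-\vartheta}\,r_0^{(1-\vartheta)/\vartheta}$.
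\end{lemma}

\begin{proof}
If $r_m>0$, concavity of $t^{1-\vartheta}$ gives
\[
r_m=\frac{S_m-S_{m+1}}{r_m}\le K_0^\vartheta\,\frac{S_m-S_{m+1}}{S_m^\vartheta}\le\frac{K_0^\vartheta}{1-\vartheta}\big(S_m^{1-\vartheta}-S_{m+1}^{1-\vartheta}\big).
\]
Sum over $m$ and use the bound on $S_0$.
\end{proof}

Every sequence $(w_k)_{k\ge0}$ is extended to negative indices by $w_k:=w_0$. We write $\Delta w_k:=w_k-w_{k-1}$. For $s\ge0$, the \emph{moving average} of $w$ is
\[
(M_sw)_k:=\frac1{1+s}\sum_{j\ge0}\Big(\frac s{1+s}\Big)^jw_{k-j},\qquad M_0w=w.
\]
Thus $\tilde w=M_sw$ satisfies $\tilde w_0=w_0$ and $(1+s)\tilde w_k=w_k+s\tilde w_{k-1}$. The operator $M_s$ commutes with the delay and with $\Delta$, and it is the inverse of $\Id+s\Delta$.

Put $\ip uv_n:=\sum_{k=1}^n\ip{u_k}{v_k}$ and $\norm u_n^2:=\ip uu_n$. Then
\begin{equation}\label{parts}
\ip w{\Delta w}_n=\tfrac12\big(\norm{w_n}^2-\norm{w_0}^2+\norm{\Delta w}_n^2\big).
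\end{equation}
If $u_0=0$, then
\begin{equation}\label{M}
\norm{M_su}_n\le\norm u_n\le(1+2s)\norm{M_su}_n,\qquad 0\le\ip{M_su}u_n\le\norm u_n^2 .
\end{equation}
Indeed, $M_s$ is an average of delays, which gives the first and last inequalities. The other two follow from $u=M_su+s\Delta M_su$ and \eqref{parts}.

The subgradient inequality survives averaging in the following sense.

\begin{lemma}[averaged subgradient inequality]\label{l:mult}
Let $h$ be convex and $w_k\in\partial h(z_k)$ for $k\ge0$. Let $s,t\in[0,\lambda]$, $\tilde w:=M_sw$ and $\tilde z:=M_tz$. Then, for all $n\ge0$,
\[
\sum_{k=1}^n\ip{\tilde w_k-\lambda\tilde w_{k-1}}{\Delta\tilde z_k}\ge(1-\lambda)\big(h(\tilde z_n)-h(z_0)\big).
\]
\end{lemma}

\begin{proof}
We may assume $h(z_0)=0$. Put $H_k:=h(z_k)$, $\tilde H:=M_tH$, and
\[
\xi_n:=\sum_{k=1}^n\ip{\tilde w_k}{\Delta\tilde z_k}-\tilde H_n,\qquad
\eta_n:=\sum_{k=1}^n\ip{\tilde w_{k-1}}{\Delta\tilde z_k}-\tilde H_n .
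\]
Jensen's inequality gives $h(\tilde z_n)\le\tilde H_n$, so it suffices to prove $\xi_n\ge\lambda\eta_n$.

First,
\[
(1+t)\ip{w_k}{\Delta\tilde z_k}=\ip{w_k}{z_k-\tilde z_{k-1}}\ge H_k-h(\tilde z_{k-1})\ge H_k-\tilde H_{k-1}=(1+t)\Delta\tilde H_k .
\]
Since $w_k=(1+s)\tilde w_k-s\tilde w_{k-1}$, this says that the sequence
\[
m_n:=(1+s)\xi_n-s\eta_n
\]
is nondecreasing. It starts at $m_0=0$.

Second, consider the affine minorants $\ell_k:=H_k+\ip{w_k}{\cdot-z_k}$ of $h$, and let $\tilde\ell:=M_s\ell$. Each $\tilde\ell_k$ is an affine minorant of $h$ with gradient $\tilde w_k$. The number $\tilde\ell_k(z_k)$ is a convex combination of $h(z_k)$ and $\tilde\ell_{k-1}(z_k)$. Hence
\[
\tilde\ell_k(z_k)\ge\tilde\ell_{k-1}(z_k)=\tilde\ell_{k-1}(z_{k-1})+\ip{\tilde w_{k-1}}{\Delta z_k}.
\]
Summation gives $\sum_{k=1}^n\ip{\tilde w_{k-1}}{\Delta z_k}\le\tilde\ell_n(z_n)\le H_n$. Substitute $\Delta z_k=(1+t)\Delta\tilde z_k-t\Delta\tilde z_{k-1}$ and $H_n=(1+t)\tilde H_n-t\tilde H_{n-1}$. As $\Delta\tilde z_0=0$, we obtain
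\[
(1+t)\eta_n\le t\,\xi_{n-1}\qquad(n\ge1).
\]

It follows by induction that $\xi_n\le m_n$ and $\eta_n\le m_n$. All three vanish at $n=0$. If $\xi_{n-1}\le m_{n-1}$, then $\eta_n\le\frac t{1+t}m_{n-1}\le m_n$, and so $\xi_n=(m_n+s\eta_n)/(1+s)\le m_n$.

Finally, $\tau:=\lambda-(1-\lambda)s$ lies in $[0,1]$, and
\[
(1+s)(\xi_n-\lambda\eta_n)=m_n-\tau\eta_n\ge(1-\tau)m_n\ge0.\qedhere
\]
\end{proof}

\section{$T_\lambda$ for two weakly convex functions}\label{s:fun}

In this section $f_i$ is $\kappa_i$-weakly convex with $\kappa_i<1$, and $P_i=\prox_{f_i}$ $(i=1,2)$. Put $h_i:=f_i+\frac{\kappa_i}2\norm{\cdot}^2$ and $\sigma_i:=1-(1-\lambda)\kappa_i>0$. Then $\sigma_i\theta_i=\lambda\kappa_i$, and \eqref{F} becomes
\begin{equation}\label{F2}
F(a,b)=(1-\lambda)\big(h_1(a)+h_2(b)\big)+\tfrac{\sigma_1}2\norm a^2+\tfrac{\sigma_2}2\norm b^2-\ip ab .
\end{equation}
The function $F$ is $1$-weakly convex, and it is $\sigma_1$-strongly convex in $a$.

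One step of the algorithm from $x$ computes
\[
b=P_2x,\qquad p=x-b,\qquad y=b-\lambda p,\qquad a=P_1y,\qquad q=y-a,\qquad T_\lambda x=a+\lambda p .
\]
Here $p\in\partial f_2(b)$ and $q\in\partial f_1(a)$. Define
\[
z(x):=(a,b),\qquad\rho(x):=x-T_\lambda x=p+q,\qquad\Psi(x):=\min_{a'}F(a',P_2x).
\]
The maps $z$ and $\rho$ are Lipschitz, and $\Psi$ is continuous. From $b-a=q+\lambda p$ we get
\begin{equation}\label{static}
(1-\lambda)p=a-b+\rho(x),\qquad(1-\lambda)q=b-a-\lambda\rho(x).
\end{equation}

We begin by relating $T_\lambda$ to $F$.

\begin{proposition}[fixed points and critical points]\label{p:fix}\
\begin{enumerate}[(i)]
\item For all $x$ we have $(-\lambda\rho(x),\rho(x))\in\partial F(z(x))$ and $0\le F(z(x))-\Psi(x)\le K\norm{\rho(x)}^2$.
\item Let $\zeta=(\xi,\eta)\in\partial F(a,b)$ and $x:=b+\frac{a-b+\eta}{1-\lambda}$. Then $P_2x=b$ and
$\norm{z(x)-(a,b)}+\norm{\rho(x)}\le K\norm\zeta$.
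\item The map $z$ is a bijection from $\Fix T_\lambda$ onto the set of critical points of $F$. Its inverse is $(a,b)\mapsto b+\frac{a-b}{1-\lambda}$.
\item For all $x$ and all $\bar x\in\Fix T_\lambda$ we have $\Psi(x)-\Psi(\bar x)\le K\norm{x-\bar x}^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The inclusion is \eqref{static}. The estimate follows from it by strong convexity in $a$.

(ii) Write $\xi=(1-\lambda)q+a-b$ and $\eta=(1-\lambda)p+b-a$ with $q\in\partial f_1(a)$ and $p\in\partial f_2(b)$. Then $x=b+p$, so $P_2x=b$. Also $a=P_1(a+q)$, and $y:=b-\lambda p$ satisfies $a+q-y=(\xi+\lambda\eta)/(1-\lambda)$. Thus $\norm{P_1y-a}\le K\norm\zeta$. Finally, $\rho(x)=\eta+a-P_1y$.

(iii) This follows from \eqref{static}, (i) and (ii).

(iv) Weak convexity and (i) give
\[
F(z(x))-F(z(\bar x))\le\sqrt2\,\norm{\rho(x)}\norm{z(x)-z(\bar x)}+\tfrac12\norm{z(x)-z(\bar x)}^2 .
\]
Now use (i), $\rho(\bar x)=0$, and the Lipschitz continuity of $z$ and $\rho$.
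\end{proof}

The next estimate does not say that $\Psi$ decreases at every step. It says that $\Psi$ decreases over any stretch of an orbit, up to an error that depends only on the first step of the stretch.

\begin{proposition}[energy estimate]\label{p:energy}
Suppose that \eqref{C} holds. There are $c,C>0$, depending only on $\lambda,\kappa_1,\kappa_2$, such that every orbit $x_{k+1}=T_\lambda x_k$ satisfies, with $r_k:=\norm{x_{k+1}-x_k}$,
\begin{equation}\label{energy}
\Psi(x_n)+c\sum_{k=m}^nr_k^2\le\Psi(x_m)+Cr_m^2\qquad(0\le m\le n).
\end{equation}
\end{proposition}

\begin{proof}
We may take $m=0$. By \eqref{C}, the interval $(\lambda+\theta_1-\frac12,\frac12-\theta_2)$ is nonempty, its left end is below $\lambda$, and its right end is positive. So we can fix
\begin{equation}\label{beta}
\beta\in[0,\lambda]\quad\text{with}\quad\lambda+\theta_1<\tfrac12+\beta,\qquad\beta+\theta_2<\tfrac12 .
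\end{equation}

Let $a_k,b_k,p_k,q_k,\rho_k$ be the quantities computed from $x_k$. For $k\ge1$, the relations $x_k=a_{k-1}+\lambda p_{k-1}$ and $q_k=b_k-a_k-\lambda p_k$ give
\begin{equation}\label{rec}
p_k-\lambda p_{k-1}=a_{k-1}-b_k,\qquad q_k-\lambda q_{k-1}=b_k+\lambda\Delta b_k-a_k .
\end{equation}
Put $\hat p_k:=p_k+\kappa_2b_k\in\partial h_2(b_k)$ and $\hat q_k:=q_k+\kappa_1a_k\in\partial h_1(a_k)$. Let $e_k:=\rho_0$ for $k\le0$ and $e_k:=0$ for $k\ge1$. Using \eqref{rec} for $k\ge1$ and \eqref{static} for $k\le0$, we have for every integer $k$
\begin{align*}
\hat p_k-\lambda\hat p_{k-1}&=a_{k-1}-\sigma_2(b_k-\theta_2\Delta b_k)+e_k,\\
\hat q_k-\lambda\hat q_{k-1}&=b_k+\lambda\Delta b_k-\sigma_1(a_k-\theta_1\Delta a_k)-\lambda e_k .
\end{align*}

We apply $M_\beta$ to the first identity and $M_\lambda$ to the second. Set
\[
\tilde p:=M_\beta\hat p,\quad\tilde q:=M_\lambda\hat q,\quad\tilde a:=M_\beta a,\quad u:=\Delta\tilde a,\quad v:=\Delta b,
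\]
\[
N:=M_\lambda(\Id+\beta\Delta)=\tfrac\beta\lambda\Id+\big(1-\tfrac\beta\lambda\big)M_\lambda .
\]
Then $M_\beta b=b-\beta M_\beta v$, $M_\lambda\Delta a=Nu$, and $M_\lambda a=a-\lambda Nu=\tilde a+\beta u-\lambda Nu$. Therefore
\begin{align}
\tilde p_k-\lambda\tilde p_{k-1}&=\tilde a_{k-1}-\sigma_2b_k+\sigma_2(\beta+\theta_2)(M_\beta v)_k+(M_\beta e)_k,\label{fp}\\
\tilde q_k-\lambda\tilde q_{k-1}&=b_k-\sigma_1(\tilde a_k+\beta u_k)+\sigma_1(\lambda+\theta_1)(Nu)_k-\lambda(M_\lambda e)_k .\label{fq}
\end{align}

Take the inner product of \eqref{fp} with $v_k$ and of \eqref{fq} with $u_k$, add, and sum over $1\le k\le n$. Apply Lemma~\ref{l:mult} to $h_2$ with $(s,t)=(\beta,0)$, and to $h_1$ with $(s,t)=(\lambda,\beta)$. It shows that the left side is at least
\[
(1-\lambda)\big(h_1(\tilde a_n)+h_2(b_n)-h_1(a_0)-h_2(b_0)\big).
\]
On the right side the mixed terms telescope, because
\[
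\ip{\tilde a_{k-1}}{v_k}+\ip{b_k}{u_k}=\ip{\tilde a_k}{b_k}-\ip{\tilde a_{k-1}}{b_{k-1}} .
\]
Using \eqref{parts} for $b$ and $\tilde a$, and then \eqref{F2}, we arrive at
\begin{align*}
F(\tilde a_n,b_n)-F(a_0,b_0)\le{}&-\sigma_1\Big[\big(\tfrac12+\beta\big)\norm u_n^2-(\lambda+\theta_1)\ip{Nu}u_n\Big]\\
&-\sigma_2\Big[\tfrac12\norm v_n^2-(\beta+\theta_2)\ip{M_\beta v}v_n\Big]
+\ip{M_\beta e}v_n-\lambda\ip{M_\lambda e}u_n .
\end{align*}

Since $u_0=v_0=0$, \eqref{M} gives $0\le\ip{Nu}u_n\le\norm u_n^2$ and $0\le\ip{M_\beta v}v_n\le\norm v_n^2$. By \eqref{beta}, the two brackets are at least positive multiples of $\norm u_n^2$ and $\norm v_n^2$. For $s\le1$ and $k\ge1$ we have $\norm{(M_se)_k}\le2^{-k}r_0$, so $\norm{M_se}_n\le r_0$. Young's inequality now yields $c_1>0$ with
\begin{equation}\label{almost}
F(\tilde a_n,b_n)+c_1\big(\norm u_n^2+\norm v_n^2\big)\le F(a_0,b_0)+Kr_0^2 .
\end{equation}

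Adding the two identities in \eqref{rec} gives $\rho_k=\lambda\rho_{k-1}+\lambda v_k-\Delta a_k$ for $k\ge1$. By \eqref{M}, $\norm{\Delta a}_n\le3\norm u_n$. Hence
\[
(1-\lambda)\norm\rho_n\le r_0+\norm v_n+3\norm u_n .
\]
Moreover $\Psi(x_n)\le F(\tilde a_n,b_n)$, and $F(a_0,b_0)\le\Psi(x_0)+Kr_0^2$ by Proposition~\ref{p:fix}(i). Inserting these three estimates in \eqref{almost} proves \eqref{energy}.
\end{proof}

\begin{remark}
The averages are what make the range sharp. For $\kappa_1=\kappa_2=\kappa$, pairing \eqref{rec} directly with $\Delta b_k$ and $\Delta a_k$ gives
\[
F(a_k,b_k)-F(a_{k-1},b_{k-1})\le-\tfrac{1-(1+\lambda)\kappa}2\big(\norm{\Delta a_k}^2+\norm{\Delta b_k}^2\big)+\lambda\ip{\Delta a_k}{\Delta b_k}.
\]
The right side is negative definite only in the smaller range $\kappa<(1-\lambda)/(1+\lambda)$.
\end{remark}

Suppose that $f_1,f_2$ are semialgebraic. By \eqref{KL}, Proposition~\ref{p:fix}(i) and the continuity of $F(z(\cdot))$, every fixed point $\bar x$ has a bounded neighborhood on which, for some $\vartheta\in[\frac12,1)$,
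\begin{equation}\label{L}
|\Psi(x)-\Psi(\bar x)|+\norm{\rho(x)}^2\le K\norm{\rho(x)}^{1/\vartheta}.
\end{equation}

\begin{theorem}[global convergence of $T_\lambda$]\label{t:global}
Suppose that \eqref{C} holds, and let $(x_k)$ be any orbit of $T_\lambda$.
\begin{enumerate}[(i)]
\item If $F$ is bounded below or $(x_k)$ is bounded, then $\sum_kr_k^2<\infty$ and all cluster points of $(x_k)$ are fixed points.
\item If $F$ has bounded sublevel sets, then $(x_k)$ is bounded.
\item If $f_1,f_2$ are semialgebraic and $(x_k)$ is bounded, then $\sum_kr_k<\infty$, and $(x_k)$ converges to a fixed point $\bar x$.
\item The convergence in (iii) is R-linear if $\dist(x,\Fix T_\lambda)\le K_0\norm{\rho(x)}$ near $\bar x$ for some $K_0$, however large.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In both cases $\Psi(x_n)$ is bounded below. Apply \eqref{energy} and the continuity of $\rho$.

(ii) Such an $F$ is bounded below, so $r_k\to0$. By \eqref{energy} and Proposition~\ref{p:fix}(i), $F(a_k,b_k)$ is bounded above. Hence $(a_k,b_k)$ is bounded, and by \eqref{static} so is $x_k=b_k+p_k$.

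(iii) By \eqref{energy}, $\limsup_n\Psi(x_n)\le\Psi(x_m)+Cr_m^2$ for every $m$. Since $r_m\to0$, the values $\Psi(x_k)$ have a limit $\Psi_\infty$. The cluster points form a compact set of fixed points on which $\Psi=\Psi_\infty$. Cover it by finitely many open sets on which \eqref{L} holds, and take the largest exponent $\vartheta$. Letting $n\to\infty$ in \eqref{energy} gives, for all large $m$,
\begin{equation}\label{tail}
c\sum_{k\ge m}r_k^2\le\Psi(x_m)-\Psi_\infty+Cr_m^2\le Kr_m^{1/\vartheta}.
\end{equation}
Lemma~\ref{l:length} applies to a tail of the orbit.

(iv) By \eqref{L}, $\Psi=\Psi_\infty$ at all fixed points near $\bar x$. Proposition~\ref{p:fix}(iv), applied at a fixed point nearest to $x_m$, gives $\Psi(x_m)-\Psi_\infty\le Kr_m^2$ for large $m$. By \eqref{tail}, the tails $S_m=\sum_{k\ge m}r_k^2$ satisfy $S_m\le K(S_m-S_{m+1})$. So they decay geometrically, and so does $r_m$.
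\end{proof}

We now determine which fixed points attract. The minimizers below may be degenerate or nonisolated, and $T_\lambda$ need not be differentiable.

\begin{theorem}[attractors of $T_\lambda$]\label{t:attr}
Suppose that $f_1,f_2$ are semialgebraic and that \eqref{C} holds. For $\bar x\in\Fix T_\lambda$ and $\bar z=(\bar a,\bar b):=z(\bar x)$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\bar z$ is a local minimizer of $F$;
\item $\bar x$ is attracting;
\item $\bar x$ is stable.
\end{enumerate}
In that case, if $x^*$ is the limit of an orbit starting sufficiently near $\bar x$, then $z(x^*)$ is a local minimizer of $F$ with value $F(\bar z)$.
\end{theorem}

\begin{proof}
Adding a constant to $f_1$, we may assume $F(\bar z)=\Psi(\bar x)=0$. The implication (b)$\Rightarrow$(c) is trivial.

(a)$\Rightarrow$(b). The minimizer in the definition of $\Psi(x)$ is $\prox_{(1-\lambda)f_1}(P_2x)$. It is continuous in $x$ and equals $\bar a$ at $\bar x$. Hence $\Psi\ge0$ near $\bar x$. Let $U$ be any ball about $\bar x$ on which $\Psi\ge0$ and \eqref{L} holds. If $x_0,\dots,x_n\in U$, then \eqref{energy} gives $\sum_{k=m}^nr_k^2\le Kr_m^{1/\vartheta}$ for all $m\le n$. By Lemma~\ref{l:length},
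\[
\norm{x_{n+1}-x_0}\le\sum_{k=0}^nr_k\le Kr_0^{(1-\vartheta)/\vartheta},
\]
with $K$ independent of $n$ and $x_0$. The right side tends to $0$ as $x_0\to\bar x$. By induction, an orbit starting close enough to $\bar x$ stays in a smaller concentric ball and has finite length. Its limit $x^*$ satisfies $F(z(x^*))=0$ by \eqref{L}. Since $F\ge0$ near $\bar z$, this also proves the last assertion.

(c)$\Rightarrow$(a). An orbit starting near $\bar x$ stays in the neighborhood of \eqref{L}. Then $r_k\to0$ by Theorem~\ref{t:global}(i), and so $\Psi(x_k)\to0$. Thus \eqref{energy} yields
\begin{equation}\label{stab}
c\sum_{k\ge0}r_k^2\le\Psi(x_0)+Cr_0^2\qquad\text{for all $x_0$ near }\bar x .
\end{equation}
Suppose that $\bar z$ is not a local minimizer. We contradict \eqref{stab} in four steps.

\emph{Step 1: $F$ falls off quadratically.} Let $\zeta\in\partial F(z)$ with $\norm{z-\bar z}+\norm\zeta$ small. The point $x$ of Proposition~\ref{p:fix}(ii) is near $\bar x$, and it satisfies $\Psi(x)\le F(z)$ and $\norm{\rho(x)}\le K\norm\zeta$. So \eqref{stab} gives a constant $C_1$ such that, for all such $z$ and $\zeta$,
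\begin{equation}\label{rev}
-F(z)\le C_1\norm\zeta^2 .
\end{equation}
The function $\psi:=\sqrt{\max\{-F,0\}}$ is upper semicontinuous. As $F$ is $1$-weakly convex and $\bar z$ is critical, $\psi(z)\le\norm{z-\bar z}$. Fix $\alpha>0$ with $4C_1\alpha^2<1$. For small $t>0$, choose $z'$ with $\norm{z'-\bar z}\le t/2$ and $\psi(z')>0$. Let $z_t$ maximize $\psi-\alpha\norm{\cdot-z'}$ on the closed ball of radius $t$ about $\bar z$. Then $\psi(z_t)>\alpha\norm{z_t-z'}$.

If $z_t$ were interior, then $\psi(z)\le\psi(z_t)+\alpha\norm{z-z_t}$ for $z$ near $z_t$, and hence
\[
F(z)\ge F(z_t)-2\alpha\psi(z_t)\norm{z-z_t}-\alpha^2\norm{z-z_t}^2 .
\]
The convex sum rule would give $\zeta\in\partial F(z_t)$ with $\norm\zeta\le2\alpha\psi(z_t)$, contrary to \eqref{rev}. Therefore
\begin{equation}\label{quad}
\norm{z_t-\bar z}=t,\qquad F(z_t)\le-\alpha^2t^2/4 .
\end{equation}

\emph{Step 2: rescaling.} Let $\bar p,\bar y,\bar q$ be the quantities computed from $\bar x$. Define the convex function
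\[
H_1^t(u):=t^{-2}\big(f_1(\bar a+tu)-f_1(\bar a)-t\ip{\bar q}u\big)+\tfrac12\norm u^2,
\]
and define $H_2^t$ in the same way from $f_2,\bar b,\bar p$. By \eqref{static},
\begin{equation}\label{scaled}
t^{-2}F\big(\bar z+t(u,v)\big)=(1-\lambda)\big(H_1^t(u)+H_2^t(v)\big)+\tfrac\lambda2\big(\norm u^2+\norm v^2\big)-\ip uv .
\end{equation}
The conjugates $\varphi_i^t:=(H_i^t)^*$ vanish at $0$, and
\[
\nabla\varphi_1^t(Y)=\frac{P_1(\bar y+tY)-\bar a}t,\qquad\nabla\varphi_2^t(X)=\frac{P_2(\bar x+tX)-\bar b}t .
\]
These quotients are bounded semialgebraic functions of $t$, so they have limits $P_1'Y$ and $P_2'X$ as $t\downarrow0$. They are Lipschitz in $Y$ and $X$ uniformly in $t$, so the convergence is locally uniform. The maps $P_i'$ are positively homogeneous. Consequently $\varphi_i^t$ converges to a convex function $\varphi_i$ with $\nabla\varphi_i=P_i'$ and $0\le\varphi_i\le\frac1{2(1-\kappa_i)}\norm{\cdot}^2$.

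Let $H_i:=\varphi_i^*$. This function is convex, lower semicontinuous and positively homogeneous of degree two, and $H_i\ge\frac{1-\kappa_i}2\norm{\cdot}^2$. Fenchel's inequality shows that $\liminf H_i^t(u_t)\ge H_i(u)$ whenever $t\downarrow0$ and $u_t\to u$.

\emph{Step 3: an expanding ray.} For $w\ge1$ put
\[
G_w(u,v):=H_1(u)+H_2(v)+\frac{1+\lambda}{w^2-\lambda^2}\Big(\tfrac\lambda2\big(\norm u^2+\norm v^2\big)-w\ip uv\Big).
\]
(The parameter $w$ plays the role of the square root of an eigenvalue in Young's analysis of over-relaxation \cite{Young}.) Let $\Gamma(w)$ be the minimum of $G_w$ on the unit sphere of $\E\times\E$. Taking a cluster point of $(z_t-\bar z)/t$ in \eqref{quad} and \eqref{scaled} shows that $\Gamma(1)<0$. The last term of $G_w$ is continuous in $w$ and tends to $0$ as $w\to\infty$, uniformly on the sphere. So $\Gamma$ is continuous, and positive for large $w$.

Fix $w>1$ with $\Gamma(w)=0$, and a unit vector $(u,v)$ with $G_w(u,v)=0$. By homogeneity, $(u,v)$ minimizes $G_w$ on the whole space. Hence
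\[
Y:=\frac{(1+\lambda)(wv-\lambda u)}{w^2-\lambda^2}\in\partial H_1(u),\qquad
X:=\frac{(1+\lambda)(wu-\lambda v)}{w^2-\lambda^2}\in\partial H_2(v).
\]
That is, $u=P_1'Y$ and $v=P_2'X$. Direct computation gives $(1+\lambda)v-\lambda X=wY$. In particular $X\ne0$, since otherwise $v$, $Y$ and $u$ would all vanish. Let $T'$ be defined by \eqref{T} with $P_i'$ in place of $P_i$. Then
\[
T'X=wu-\lambda(v-X)=\mu X,\qquad\mu:=\frac{w^2+\lambda}{1+\lambda}>1 .
\]

\emph{Step 4: the contradiction.} Start the iteration at $x_0=\bar x+tX$. By the locally uniform convergence in Step 2, $(x_k-\bar x)/t\to\mu^kX$ as $t\downarrow0$, for each fixed $k$. On the other hand, \eqref{stab} and Proposition~\ref{p:fix}(iv) give $r_k\le Kt$ with $K$ independent of $k$ and of small $t$. So $\mu^k(\mu-1)\norm X\le K$ for all $k$, which is impossible.
\end{proof}

\section{Applications to feasibility}\label{s:feas}

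Now let $P_1=P_A$ and $P_2=P_B$ in \eqref{T}, for closed sets $A,B\subset\E$ that need not intersect. Given $(\bar a,\bar b)\in A\times B$, put
\begin{equation}\label{xy}
g:=\bar b-\bar a,\qquad d:=\norm g,\qquad\bar x:=\bar b-\frac g{1-\lambda},\qquad\bar y:=\bar a+\frac g{1-\lambda}.
\end{equation}
The pair is \emph{critical} if $g\in\Np{A}(\bar a)$ and $-g\in\Np{B}(\bar b)$. It is a \emph{local best approximation pair} if it minimizes $\norm{a-b}$ locally on $A\times B$; such a pair is critical. By \eqref{static}, every fixed point of $T_\lambda$ has the form $\bar x$ for some critical pair. This is the formula found in \cite{Thao} for convex sets.

\begin{assumption}\label{ass}
We have $P_A\bar y=\{\bar a\}$ and $P_B\bar x=\{\bar b\}$. There are $\omega_A,\omega_B<1$ and $\delta>0$ such that
\[
\ip v{a'-a}\le\tfrac{\omega_A}2\norm{a'-a}^2\qquad\text{for all }a,a'\in A\cap\Ball_\delta(\bar a),\ \ v\in\Np{A}(a)\cap\Ball_\delta(g),
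\]
and the same holds with $(B,\bar b,-g,\omega_B)$ in place of $(A,\bar a,g,\omega_A)$.
\end{assumption}

The first part makes $\bar x$ a fixed point. The second is prox-regularity \cite{PRT} in the direction of the gap. One may think of $\omega_A$ as the gap times the largest curvature of $A$ towards $B$.

\begin{theorem}[attractors for feasibility]\label{t:sets}
Let $A,B$ be closed semialgebraic sets satisfying Assumption~\ref{ass}, with
\begin{equation}\label{Cset}
\max\{\omega_A,\omega_B\}<\frac{1-\lambda}{1+\lambda},\qquad
\frac{\omega_A}{1-\omega_A}+\frac{\omega_B}{1-\omega_B}<\frac{(1-\lambda)^2}\lambda .
\end{equation}
Then the following are equivalent: $(\bar a,\bar b)$ is a local best approximation pair; $\bar x$ is attracting; $\bar x$ is stable. In that case, for $x_0$ near $\bar x$, the projections $(a_k,b_k)$ converge to a local best approximation pair with gap $d$.
\end{theorem}

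\begin{proof}
Put $\kappa_1:=\omega_A/(1-\lambda)$ and $\kappa_2:=\omega_B/(1-\lambda)$. Then $\kappa_i<1$ and $\theta_1=\frac\lambda{1-\lambda}\cdot\frac{\omega_A}{1-\omega_A}$, and likewise for $\theta_2$. So \eqref{Cset} is \eqref{C}.

We replace the indicator functions by weakly convex functions, following the construction of the proximal hull \cite{RW}. Let $A'$ be the intersection of $A$ with the closed ball of radius $\delta/2$ about $\bar a$, let $\iota_{A'}$ be its indicator function, and put
\[
f_1:=\big(\iota_{A'}+\tfrac{\kappa_1}2\norm{\cdot}^2\big)^{**}-\tfrac{\kappa_1}2\norm{\cdot}^2 .
\]
Define $B'$ and $f_2$ in the same way. Each $f_i$ is $\kappa_i$-weakly convex, and it is semialgebraic by the Tarski--Seidenberg theorem. Moreover $f_1\le0$ on $A'$ and $f_2\le0$ on $B'$.

Let $a\in A'$ and $v\in\Np{A}(a)\cap\Ball_\delta(g)$. By Assumption~\ref{ass}, the affine function
\[
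\tfrac{\kappa_1}2\norm a^2+\ip{\kappa_1a+\tfrac v{1-\lambda}}{\cdot-a}
\]
minorizes $\iota_{A'}+\frac{\kappa_1}2\norm{\cdot}^2$ and agrees with it at $a$. Hence
\begin{equation}\label{hull}
f_1(a)=0,\qquad v\in(1-\lambda)\partial f_1(a).
\end{equation}
If $y$ is near $\bar y$, then every $a\in P_Ay$ is near $\bar a$, because $P_A\bar y=\{\bar a\}$. So \eqref{hull} applies with $v=(1-\lambda)(y-a)$ and gives $a=\prox_{f_1}y$. Similarly $P_B=\prox_{f_2}$ near $\bar x$. Thus the operators $T_\lambda$ for $(A,B)$ and for $(f_1,f_2)$ coincide near $\bar x$.

By Theorem~\ref{t:attr}, it remains to compare the two notions of minimality. On $A'\times B'$ we have $F(a,b)\le\frac12\norm{a-b}^2$. By \eqref{hull}, equality holds at $z(x)$ for all $x$ near $\bar x$. So whenever such a point $z(x)$ is a local minimizer of $F$, it is a local best approximation pair.

Conversely, suppose that $(\bar a,\bar b)$ is a local best approximation pair. Let $(a,b)\in\E\times\E$ be near it, and put $m:=(a+b)/2$. Choose $a_m\in P_Am$ and $b_m\in P_Bm$. The point $(\bar a+\bar b)/2$ lies on both segments $[\bar a,\bar y]$ and $[\bar b,\bar x]$, so its projections are unique and equal $\bar a$ and $\bar b$. Hence $(a_m,b_m)$ is near $(\bar a,\bar b)$. By \eqref{hull} with $v=2(m-a_m)$, the point $a_m$ minimizes the convex function $(1-\lambda)f_1+\norm{\cdot-m}^2$. The same holds for $b_m$ and $f_2$. Since $\frac12\norm{a-b}^2=\norm{a-m}^2+\norm{b-m}^2$, we obtain
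\[
F(a,b)\ge\norm{a_m-m}^2+\norm{b_m-m}^2\ge\tfrac12\norm{a_m-b_m}^2\ge\tfrac12d^2=F(\bar a,\bar b).\qedhere
\]
\end{proof}

A closed set $A$ has \emph{reach} at least $R$ if $\ip v{a'-a}\le\frac{\norm v}{2R}\norm{a'-a}^2$ for all $a,a'\in A$ and $v\in\Np{A}(a)$; see \cite{Federer,PRT} for equivalent definitions.

\begin{corollary}[sets of positive reach]\label{c:reach}
Let $A,B$ be closed semialgebraic sets of reach at least $R$, and let $(\bar a,\bar b)$ be a critical pair with
\begin{equation}\label{reach}
\frac dR<\frac{(1-\lambda)^2}{1+\lambda^2}.
\end{equation}
Then $\bar x$ is a fixed point of $T_\lambda$. It is attracting if $(\bar a,\bar b)$ is a local best approximation pair, and unstable otherwise.
\end{corollary}

\begin{proof}
For $a\in A$,
\[
\norm{\bar y-a}^2\ge\norm{\bar y-\bar a}^2+\Big(1-\frac d{(1-\lambda)R}\Big)\norm{a-\bar a}^2 .
\]
As $d/R<1-\lambda$, this gives $P_A\bar y=\{\bar a\}$. Likewise $P_B\bar x=\{\bar b\}$. So Assumption~\ref{ass} holds with $\omega_A=\omega_B=\omega$ for every $\omega\in(d/R,1)$. For equal constants, \eqref{Cset} reduces to $\omega<(1-\lambda)^2/(1+\lambda^2)$.
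\end{proof}

The case $d=0$ is included. Near a common point of two such sets, $T_\lambda$ converges to a point of $A\cap B$ for every $\lambda\in(0,1)$, even if the sets are tangent.

\begin{remark}[phase retrieval]
Let $A=\{x\in\mathbb C^n:|(\mathcal Fx)_j|=m_j\ \forall j\}$, with $\mathcal F$ unitary and all $m_j>0$. Let $B$ be closed, convex and semialgebraic. The proximal normals to $A$ at $a$ are given by $(\mathcal Fv)_j=-s_j(\mathcal Fa)_j$ with real $s_j$, and for $a'\in A$ they satisfy
\[
\ip v{a'-a}=\tfrac12\sum_js_j\,|(\mathcal F(a'-a))_j|^2 .
\]
If $\bar a\in P_A\bar b$ and $\bar b=P_B\bar a$, the normal $g$ has $s_j=1-|(\mathcal F\bar b)_j|/m_j$. We may take $\omega_B=0$ and $\omega_A$ slightly above $\max_js_j$. Hence Theorem~\ref{t:sets} applies as soon as
\[
\max_j\Big(1-\frac{|(\mathcal F\bar b)_j|}{m_j}\Big)<\min\Big\{\frac{1-\lambda}{1+\lambda},\ \frac{(1-\lambda)^2}{1-\lambda+\lambda^2}\Big\}.
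\]
This test involves only the relative errors in the amplitudes.
\end{remark}

\section{Sharpness}\label{s:ex}

We first show that \eqref{C} is the exact range for Theorems~\ref{t:global} and~\ref{t:attr}.

\begin{proposition}[sharpness for functions]\label{p:sharp}
Let $\lambda\in(0,1)$ and $\kappa_1,\kappa_2<1$ violate \eqref{C}. There are semialgebraic $\kappa_i$-weakly convex functions $f_i$ on $\R^2$ such that $(0,0)$ minimizes $F$, yet there are orbits starting arbitrarily near the fixed point $0$ for which $r_k\not\to0$. If an inequality in \eqref{C} is strictly reversed, one can arrange that $F$ is strongly convex and $0$ is unstable.
\end{proposition}

\begin{proof}
Take unit vectors $e_1,e_2$ at an angle $\phi\in[0,\frac\pi2]$, and let $f_i:=\iota_{\R e_i}-\frac{\kappa_i}2\norm{\cdot}^2$. Put $\nu:=\cos^2\phi/(\sigma_1\sigma_2)$. Then
\[
F(se_1,te_2)=\tfrac12(\sigma_1s^2+\sigma_2t^2)-st\cos\phi .
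\]
This form is nonnegative for $\nu\le1$ and positive definite for $\nu<1$.

We have $P_i=L_ie_ie_i^\top$ with $L_i=1/(1-\kappa_i)$. So $T_\lambda=P_1P_2+\lambda(\Id-P_1)(\Id-P_2)$ is linear, with
\begin{align*}
\operatorname{tr}T_\lambda&=(1+\lambda)L_1L_2\cos^2\phi+\lambda(2-L_1-L_2),\\
\det T_\lambda&=\lambda L_1L_2\cos^2\phi+\lambda^2(1-L_1)(1-L_2).
\end{align*}
Note that $\theta_i<1$, $\lambda(L_i-1)=\theta_i/(1-\theta_i)$ and $L_i(1-\theta_i)=1/\sigma_i$. The eigenvalues are therefore the roots of
\[
\chi(\mu):=\big((1-\theta_1)\mu+\theta_1\big)\big((1-\theta_2)\mu+\theta_2\big)-\nu\big((1+\lambda)\mu-\lambda\big).
\]

\emph{Case 1: $\theta_i\ge\frac12$ for some $i$.} Take $\nu=0$. Then $-\theta_i/(1-\theta_i)\le-1$ is an eigenvalue, and the inequality is strict if $\theta_i>\frac12$.

\emph{Case 2: $\theta_1,\theta_2\le\frac12$ and $\theta_1+\theta_2\ge1-\lambda$.} Here $\theta_i\in[\frac12-\lambda,\frac12]$, so $\theta_1\theta_2>-\lambda$. Since $1/\sigma_i=1+\frac{1-\lambda}\lambda\theta_i$,
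\[
\frac1{\sigma_1\sigma_2}-1=\frac{1-\lambda}\lambda\Big(\theta_1+\theta_2+\frac{1-\lambda}\lambda\theta_1\theta_2\Big)>0 .
\]
Thus every $\nu\in[0,1]$ is attained by some angle $\phi$. The product of the roots of $\chi$ is
\[
1+\frac{\theta_1+\theta_2-1+\lambda\nu}{(1-\theta_1)(1-\theta_2)} .
\]
If $\theta_1+\theta_2>1-\lambda$, this exceeds $1$ for some $\nu<1$, so an eigenvalue has modulus greater than $1$. If $\theta_1+\theta_2=1-\lambda$, take $\nu=1$. Then $1$ is a double root. The critical points of $F$ form a line, so $\Fix T_\lambda$ is a line by Proposition~\ref{p:fix}(iii). Hence $T_\lambda$ is similar to a nontrivial Jordan block, and the orbits off that line move with constant nonzero steps.
\end{proof}

The same matrix governs an inconsistent feasibility problem.

\begin{proposition}[two circles]\label{p:circles}
Let $d>0$ and $R_A,R_B>d/(1-\lambda)$. Suppose that an inequality in \eqref{Cset} is strictly reversed for $\omega_A=d/R_A$ and $\omega_B=d/R_B$. Then there are circles $A,B\subset\R^3$ of radii $R_A,R_B$, at distance $d$, whose unique closest pair gives an unstable fixed point of $T_\lambda$.
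\end{proposition}

\begin{proof}
Put $\kappa_1=\omega_A/(1-\lambda)$ and $\kappa_2=\omega_B/(1-\lambda)$. The preceding proof provides $e_1,e_2\in\R^2\times\{0\}$ with $\nu<1$ for which $\chi$ has a root of modulus greater than $1$. Let $e_3:=(0,0,1)$ and
\[
A:=\{se_1+\xi e_3:\ s^2=2R_A\xi-\xi^2\},\qquad B:=\{te_2+(d-\eta)e_3:\ t^2=2R_B\eta-\eta^2\}.
\]
On these circles $\xi,\eta\ge0$ and $|st|\le2\sqrt{R_AR_B\xi\eta}$. For $a\in A$ and $b\in B$ it follows that
\[
\norm{a-b}^2\ge d^2+2(R_A-d)\xi+2(R_B-d)\eta-4\cos\phi\,\sqrt{R_AR_B\xi\eta}.
\]
The condition $\nu<1$ means $R_AR_B\cos^2\phi<(R_A-d)(R_B-d)$. So $(\bar a,\bar b)=(0,de_3)$ is the unique closest pair.

As $d/(1-\lambda)$ is less than both radii, $P_A$ and $P_B$ are single-valued and smooth near the points $\bar y$ and $\bar x$ of \eqref{xy}, and $\bar x$ is a fixed point. The Jacobian of $P_A$ at $\bar y$ is
\[
\frac{R_A}{R_A-d/(1-\lambda)}\,e_1e_1^\top=L_1e_1e_1^\top,
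\]
and that of $P_B$ at $\bar x$ is $L_2e_2e_2^\top$. The eigenvalues of the Jacobian of $T_\lambda$ at $\bar x$ are thus $\lambda$ and the roots of $\chi$. A fixed point of a smooth map with an eigenvalue outside the closed unit disk is unstable.
\end{proof}

In particular, the constant in \eqref{reach} cannot be increased. For sets of reach $R$, a best approximation pair gives a fixed point whenever $d/R<1-\lambda$, but throughout the interval
\[
\frac{(1-\lambda)^2}{1+\lambda^2}<\frac dR<1-\lambda
\]
that fixed point can be unstable. For the value $\lambda=0.4$ used in the inconsistent experiment of \cite{Thao}, the interval is $(9/29,\,3/5)$.

We have not decided the case of equality in \eqref{reach}. Also, our instability statements are in the sense of Lyapunov: we do not claim that the starting points whose orbits converge to an unstable fixed point form a null set.

\end{document}
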